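\documentclass[review]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\D}{\mathbf{D}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\bb}{\boldsymbol{\beta}}
\newcommand{\gB}{\mathbf{g}}
\newcommand{\hB}{\mathbf{h}}
\newcommand{\rB}{\mathbf{r}}
\newcommand{\uB}{\mathbf{u}}
\newcommand{\vB}{\mathbf{v}}
\newcommand{\wB}{\mathbf{w}}
\newcommand{\yB}{\mathbf{y}}
\newcommand{\zB}{\mathbf{z}}
\newcommand{\R}{\mathbb{R}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\begin{frontmatter}

\title{A Short Proof of Stable Cosparse Recovery via $\ell_q$-analysis Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper we give a short proof of the stable recovery theorem of Zhang, Qian, Gong and Zhou for $\ell_q$-analysis minimization ($0<q\leq 1$). The effect of the small analysis coefficients is collected in one subadditive function, which is bounded by a one-line induction. The proof works under a weaker hypothesis than the original one. Two of the four constants in the original statement are obtained as printed, or better. We show by a counterexample that the other two are false as printed, and we prove the theorem with corrected values.
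\end{abstract}

\end{frontmatter}

\section{Introduction}

Many tasks in statistics and signal processing ask for an unknown vector $\bb^*\in\R^d$ given the observation
\begin{equation}\label{model}
 \yB=\X\bb^*+\wB,\qquad \|\wB\|_2\leq\epsilon,
\end{equation}
where $\X\in\R^{m\times d}$ is known and $\wB$ is noise. When $\X$ has a null space, some structure must be assumed. In the generalized lasso \cite{TT} and the cosparse model \cite{NDEG}, the assumption is that $\D\bb^*$ is nearly sparse for a given analysis operator $\D\in\R^{n\times d}$. For $0<q\leq1$ it leads to the $\ell_q$-analysis minimization
\begin{equation}\label{lq}
 \min_{\bb}\ \|\D\bb\|_q^q \quad\textrm{s.t.}\quad \|\yB-\X\bb\|_2\leq\epsilon .
\end{equation}

The main theorem of Zhang, Qian, Gong and Zhou \cite[Theorem 1]{ZQGZ} bounds the error of (\ref{lq}), in both the signal and the analysis domain, under a restricted $q$-isometry condition. We revisit that theorem and make three contributions.
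\begin{itemize}
 \item We derive both error bounds from the triangle inequality, H\"older's inequality and a one-line induction. The full argument is Section~\ref{sec:proof}.
 \item We weaken the hypothesis. The condition number $\kappa$ of $\D$ enters through $\kappa^q$ instead of $\kappa^{2q}$, and this power is optimal.
 \item We correct the statement. In the two constants that multiply the approximation error, a factor $1-\delta_{S+M}$ is replaced by $(1-\delta_{S+M})+(1+\delta_M)$. Without a correction both bounds fail, for every $q$ and already for $\D=\mathbf{I}$.
\end{itemize}

\subsection{Related Work}

Cand\`es, Romberg and Tao (2006) \cite{CRT} proved stable recovery for $\D=\mathbf{I}$ and $q=1$. They combined a cone constraint and a tube constraint with a partition of the sorted error into blocks. Chartrand and Staneva (2008) \cite{CS} used such a partition for $q\leq 1$ under the restricted $q$-isometry property. Cand\`es et al.\ (2011) \cite{CENR} treated tight frames with $q=1$, by a proof with six lemmas and two parameters tuned at the end. Aldroubi et al.\ (2012) \cite{ACP} extended that result to $q<1$.

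Two works are closest to ours. Liu et al.\ (2012) \cite[Theorem 1]{LML} handled general frames for $q=1$ and the Euclidean isometry property. They partition the coefficients into sorted blocks, sum over the blocks with the shifting inequality, bound the head of the error, and then add the tail back in the signal domain. Lin and Li (2016) \cite[Theorem 2.1]{LL} worked in the present setting. Their theorem gives the two bounds of \cite{ZQGZ} with different constants. Since \cite{ZQGZ} prints no proof of its Theorem~1, theirs is the only earlier proof we know that covers its hypotheses. It passes through a block partition, an estimate for the head, a Cauchy--Schwarz step, the solution of a quadratic inequality, and a robust null space property.

We take the cone and tube constraints from \cite{CRT}. From \cite{LML} we take the idea of splitting the error in the signal domain, and our constants have the same shape as theirs. Lemma~\ref{lem:tail} below is a recursive form of the block estimate in \cite{CRT,CS}: unrolling its induction would produce their blocks. The simplification comes from stating it for an arbitrary subadditive function. One cut then suffices to prove it, and one application controls the size and the measurements of the tail together. No sum over blocks, separate head estimate, quadratic inequality or null space property is needed.

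\section{Notation and Preliminaries}

We fix $0<q\leq1$ and positive integers $M$ and $S\leq n$. For a vector $\uB$, we write $\|\uB\|_q^q=\sum_i|u_i|^q$, and $\|\uB\|_0$ counts its nonzero entries. The vector $\uB(k)$ keeps the $k$ entries of largest magnitude and is zero elsewhere. Ties are broken by index, and $\uB(k)=\uB$ if $\uB$ has fewer than $k$ entries. The vector $\uB_T$ keeps the entries indexed by $T$, and $\D_T\bb=(\D\bb)_T$.

The operator $\D$ always has full column rank. Its extreme singular values are $\sigma_{\max}$ and $\sigma_{\min}$, and $\kappa=\sigma_{\max}/\sigma_{\min}$. Its pseudoinverse satisfies $\D^+\D=\mathbf{I}$ and $\|\D^+\uB\|_2\leq\|\uB\|_2/\sigma_{\min}$.

A function $F$ is \emph{subadditive} if $F(\uB+\vB)\leq F(\uB)+F(\vB)$. Both $\|\cdot\|_q^q$ and $\|\cdot\|_2^q$ are subadditive. We also use H\"older's inequality in the form
\begin{equation}\label{holder}
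 \|\uB\|_q^q\leq k^{1-q/2}\|\uB\|_2^q\qquad\textrm{if }\|\uB\|_0\leq k .
\end{equation}

\section{Main Results}

The assumption on $\X$ is expressed through the following constants.

\begin{definition}[restricted $q$-isometry constants \cite{CS,ZQGZ,LL}]
Let $\mathcal{A}_k=\{\D^+\uB:\|\uB\|_0\leq k\}$. We denote by $\delta_k$ the least $\delta\geq0$ such that
\[
 (1-\delta)\|\vB\|_2^q\leq\|\X\vB\|_q^q\leq(1+\delta)\|\vB\|_2^q\qquad\textrm{for every }\vB\in\mathcal{A}_k .
\]
\end{definition}

Theorem~1 of \cite{ZQGZ} does not name the set $\mathcal{A}_k$. The set above is the one used when that theorem is applied, in the proof of Theorem~3 there, and it is also the one in \cite{LL}. We abbreviate
\[
 a=1-\delta_{S+M},\qquad b=1+\delta_M,\qquad \rho=M/S,\qquad \theta=\kappa^q\rho^{q/2-1},
\]
and we write $\tau=\|\D\bb^*-(\D\bb^*)(S)\|_q^q$ for the approximation error.

\begin{theorem}\label{thm:main}
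In the model (\ref{model}), suppose that $a>0$ and
\begin{equation}\label{cond}
 \Delta:=a-(a+b)\theta>0 .
\end{equation}
Then every minimizer $\hat\bb$ of (\ref{lq}) obeys
\begin{align}
 \|\hat\bb-\bb^*\|_2^q&\leq C_1\epsilon^q+C_2\frac{\tau}{S^{1-q/2}},\label{b1}\\
 \|\D\hat\bb-\D\bb^*\|_q^q&\leq C_3\epsilon^q+C_4\tau,\label{b2}
\end{align}
with
\begin{align*}
 C_1&=\frac{2^qm^{1-q/2}}{\Delta}, &
 C_2&=\frac{2\sigma_{\min}^{-q}\rho^{q/2-1}(a+b)}{\Delta},\\
 C_3&=\frac{2^{q+1}(mS)^{1-q/2}\sigma_{\max}^q}{\Delta}, &
 C_4&=2+\frac{4\theta(a+b)}{\Delta}.
\end{align*}
\end{theorem}

In particular, recovery is exact when $\epsilon=0$ and $\|\D\bb^*\|_0\leq S$. Since $\delta_M\leq\delta_{S+M}$, we have $a+b\leq2$. Hence a simple sufficient condition for the theorem is
\begin{equation}\label{scond}
 \delta_{S+M}<1-2\kappa^q\rho^{q/2-1}.
\end{equation}

\subsection{Proof of the Error Bounds}\label{sec:proof}

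\begin{lemma}\label{lem:tail}
Let $c\geq0$, and let $F:\R^n\to\R$ be subadditive with $F(\uB)\leq cM\|\uB\|_\infty^q$ whenever $\|\uB\|_0\leq M$. Then $F(\zB-\zB(M))\leq c\|\zB\|_q^q$ for all $\zB\in\R^n$.
\end{lemma}

\begin{proof}
We use induction on $\|\zB\|_0$, the case $\zB=\mathbf{0}$ being clear. For $\zB\neq\mathbf{0}$, the vector $\rB=\zB-\zB(M)$ has fewer nonzero entries than $\zB$, and none of them is larger in magnitude than any of the $M$ entries removed. Therefore
\begin{align*}
 F(\rB)\leq F(\rB(M))+F(\rB-\rB(M))&\leq cM\|\rB\|_\infty^q+c\|\rB\|_q^q\\
 &\leq c\|\zB(M)\|_q^q+c\|\rB\|_q^q=c\|\zB\|_q^q.\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $T$ index the $S$ entries kept in $(\D\bb^*)(S)$. Put $\hB=\hat\bb-\bb^*$, $\zB=\D_{T^c}\hB$ and $\rB=\zB-\zB(M)$. The function
\[
 F(\uB)=a\|\D^+\uB\|_2^q+\|\X\D^+\uB\|_q^q
\]
is subadditive. If $\|\uB\|_0\leq M$, then $F(\uB)\leq(a+b)\sigma_{\min}^{-q}M^{q/2}\|\uB\|_\infty^q$. So Lemma~\ref{lem:tail} applies with $c=(a+b)\sigma_{\min}^{-q}M^{q/2-1}$. As $\hB-\D^+\rB=\D^+(\D_T\hB+\zB(M))$ lies in $\mathcal{A}_{S+M}$,
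\begin{equation}\label{key}
\begin{split}
 a\|\hB\|_2^q&\leq\|\X(\hB-\D^+\rB)\|_q^q+a\|\D^+\rB\|_2^q\\
 &\leq\|\X\hB\|_q^q+F(\rB)\leq\|\X\hB\|_q^q+c\|\zB\|_q^q .
\end{split}
\end{equation}

Both $\hat\bb$ and $\bb^*$ are feasible, so $\|\X\hB\|_q^q\leq m^{1-q/2}(2\epsilon)^q$ by (\ref{holder}). Minimality gives
\[
 \|\D_T\bb^*\|_q^q+\tau\geq\|\D\hat\bb\|_q^q\geq\|\D_T\bb^*\|_q^q-\|\D_T\hB\|_q^q+\|\zB\|_q^q-\tau .
\]
With $L=S^{1-q/2}\sigma_{\max}^q$, this and (\ref{holder}) yield
\begin{equation}\label{cone}
 \|\zB\|_q^q-2\tau\leq\|\D_T\hB\|_q^q\leq L\|\hB\|_2^q .
\end{equation}
Since $cL=(a+b)\theta$, substitution in (\ref{key}) gives $\Delta\|\hB\|_2^q\leq m^{1-q/2}(2\epsilon)^q+2c\tau$, which is (\ref{b1}). By (\ref{cone}) again, $\|\D\hB\|_q^q\leq2L\|\hB\|_2^q+2\tau$, and (\ref{b2}) follows.
\end{proof}

\subsection{Comparison with the Original Statement}

Theorem~1 of \cite{ZQGZ} assumes $\rho>4$, $\kappa<(\rho^{1-q/2}-1)^{1/q}$ and
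\begin{equation}\label{old}
 \delta_M+(\kappa^{-2q}\rho^{1-q/2}-\kappa^{-q})\delta_{S+M}<\kappa^{-2q}\rho^{1-q/2}-\kappa^{-q}-1 .
\end{equation}
The quantity in parentheses in (\ref{old}) equals $\kappa^{-q}(1-\theta)/\theta$, so (\ref{old}) is equivalent to
\[
 \Delta':=(1-\theta)a-\kappa^q\theta b>0 .
\]
The conclusion asserted there is (\ref{b1})--(\ref{b2}). Using $\sigma_{\min}(\D^+)=1/\sigma_{\max}$, the printed constants read
\begin{gather*}
 C_1'=\frac{2^q\kappa^qm^{1-q/2}}{\Delta'},\qquad
 C_2'=\frac{2\sigma_{\min}^{-q}\rho^{q/2-1}a}{\Delta'},\qquad
 C_3'=\frac{2^{q+1}\kappa^q(mS)^{1-q/2}\sigma_{\max}^q}{\Delta'},\\
 C_4'=\frac{4\kappa^q\theta^2b}{(1-\theta)\Delta'}+\frac{4\theta}{1-\theta}+2=2+\frac{4\theta a}{\Delta'} .
\end{gather*}

\begin{corollary}\label{cor:old}
Under the hypotheses of \cite[Theorem 1]{ZQGZ}, the bounds (\ref{b1}) and (\ref{b2}) hold with the constants
\[
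 C_1',\qquad \frac{2\sigma_{\min}^{-q}\rho^{q/2-1}(a+b)}{\Delta'},\qquad C_3',\qquad 2+\frac{4\theta(a+b)}{\Delta'}
\]
in place of $C_1,C_2,C_3,C_4$.
\end{corollary}

\begin{proof}
The bound on $\kappa$ gives $\theta<1$, so $\Delta'>0$ forces $a>0$. As $\kappa\geq1$, we have $\Delta\geq\Delta'>0$. Theorem~\ref{thm:main} applies, and each of its constants is at most the one listed.
\end{proof}

This is the original theorem with $a$ replaced by $a+b$ in the numerators of $C_2'$ and $C_4'$. The next section shows that the printed numerators cannot be kept.

\begin{remark}
In our notation, the condition of Lin and Li \cite{LL} is $\kappa^q\theta(1+\rho^{1-2/q})^{q/2}b<a$. It follows from the hypotheses of \cite{ZQGZ}, because $(1+\rho^{1-2/q})^{q/2}\leq1+\theta\leq1/(1-\theta)$. For $\kappa=1$ it is less restrictive than (\ref{cond}). For $\kappa^q\geq2$ it implies (\ref{cond}), since $a+b\leq2b$.
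\end{remark}

\section{Limits of the Recovery Guarantee}

This section is not needed for the proof above. It uses one family of matrices to show that $C_2'$ and $C_4'$ are too small, and that the power of $\kappa$ in (\ref{scond}) is the right one.

Fix $0<q\leq1$ and $0<\alpha\leq1/10$. Take $S=1$, any $M$ with $M^{q/2-1}\leq\alpha/4$, and $n=d=2M+1$. Let $t=\alpha^{1/q}/\sqrt{M}$ and consider the unit vector
\[
 \gB=(g_1,t,\ldots,t)\in\R^d,\qquad g_1=(1-2\alpha^{2/q})^{1/2}.
\]
Note that $g_1^q\geq g_1>0.9>t$ and $Mt^q=\alpha M^{1-q/2}$.

\begin{lemma}\label{lem:ex}
For some $m$ there is a matrix $\X\in\R^{m\times d}$, with null space spanned by $\gB$, such that $\delta_{M+1}\leq1-\alpha$ for every invertible diagonal $\D$.
\end{lemma}

\begin{proof}
The mean of $|\langle\boldsymbol{\omega},\vB\rangle|^q$ over unit vectors $\boldsymbol{\omega}$ equals $\mu\|\vB\|_2^q$ for some $\mu>0$. Split the sphere into finitely many cells of diameter at most $(\mu/5)^{1/q}$. Let $p_i$ be their normalized measures, and pick a point $\boldsymbol{\omega}_i$ in each. By subadditivity, $\sum_ip_i|\langle\boldsymbol{\omega}_i,\vB\rangle|^q$ differs from the mean by at most $\mu\|\vB\|_2^q/5$. Thus the matrix $\mathbf{G}$ with rows $(5p_i/(4\mu))^{1/q}\boldsymbol{\omega}_i^T$ satisfies
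\[
 \|\vB\|_2^q\leq\|\mathbf{G}\vB\|_q^q\leq\tfrac32\|\vB\|_2^q\qquad\textrm{for all }\vB\in\R^d .
\]
Let $\mathbf{P}=\mathbf{I}-\gB\gB^T$ and $\X=\mathbf{G}\mathbf{P}$. This matrix has the required null space.

For diagonal $\D$, a vector $\vB\in\mathcal{A}_{M+1}$ vanishes on at least $M$ coordinates, and $\gB$ is at least $t$ on each of them. Hence $\langle\vB,\gB\rangle^2\leq(1-Mt^2)\|\vB\|_2^2$, that is, $\|\mathbf{P}\vB\|_2^q\geq\alpha\|\vB\|_2^q$. We conclude that $\alpha\|\vB\|_2^q\leq\|\X\vB\|_q^q\leq\frac32\|\vB\|_2^q$.
\end{proof}

\subsection{Error Constants}

\begin{theorem}\label{thm:false}
Let $\X$ be as in Lemma~\ref{lem:ex}, $\D=\mathbf{I}$ and $\epsilon=0$. The hypotheses of \cite[Theorem 1]{ZQGZ} hold, but for some $\bb^*$ both (\ref{b1}) and (\ref{b2}) fail with the constants $C_1',\ldots,C_4'$.
\end{theorem}

\begin{proof}
Here $\kappa=1$ and $\theta=M^{q/2-1}\leq\alpha/4\leq1/40$, so the conditions on $\rho$ and $\kappa$ hold. From $a\geq\alpha$ and $a+b\leq2$ we get $\Delta'=\Delta\geq a-2\theta\geq a/2$. This proves (\ref{old}) and gives $C_2'\leq4\theta$ and $C_4'\leq2+8\theta$.

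Take $\bb^*=\gB(M+1)$, so that $\tau=Mt^q=\alpha/\theta$. The feasible points are $\bb^*-\lambda\gB$ with $\lambda\in\R$, and
\[
 \|\bb^*-\lambda\gB\|_q^q=(g_1^q+\tau)|1-\lambda|^q+\tau|\lambda|^q\geq\tau+g_1^q|1-\lambda|^q,
\]
with equality at $\lambda=1$. The unique minimizer is therefore $\hat\bb=\bb^*-\gB$, and
\begin{align*}
 \|\hat\bb-\bb^*\|_2^q&=1>4\alpha\geq C_2'\tau,\\
 \|\hat\bb-\bb^*\|_q^q&=2\tau+g_1^q>2\tau+8\alpha\geq C_4'\tau.\qedhere
\end{align*}
\end{proof}

Letting $\alpha\to0$ shows that multiplying $C_2'$ or $C_4'-2$ by an absolute constant would not repair the statement. On the same examples Theorem~\ref{thm:main} gives $C_2\tau\leq8$ and $(C_4-2)\tau\leq16$, against the true values $1$ and $g_1^q>0.9$. So on this family the corrected constants are sharp up to absolute factors.

\subsection{Range of Condition Numbers}

\begin{theorem}\label{thm:kappa}
Let $\X$ be as in Lemma~\ref{lem:ex}, and let $\D=\mathrm{diag}(\kappa,1,\ldots,1)$ with $\kappa^q=3\alpha M^{1-q/2}$. Then $\delta_{S+M}\leq1-\frac13\kappa^q\rho^{q/2-1}$, but (\ref{lq}) with $\epsilon=0$ fails to recover some $\bb^*$ with $\|\D\bb^*\|_0=S=1$.
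\end{theorem}

\begin{proof}
Since $\kappa^q\geq12$, the condition number of $\D$ is indeed $\kappa$. The first claim is Lemma~\ref{lem:ex}, because $\kappa^q\rho^{q/2-1}=3\alpha$. For $\bb^*=\gB(1)$ the point $\bb^*-\gB$ is feasible, and
\[
 \|\D(\bb^*-\gB)\|_q^q=2Mt^q=\tfrac23\kappa^q<\kappa^qg_1^q=\|\D\bb^*\|_q^q.\qedhere
\]
\end{proof}

Thus the factor $2$ in (\ref{scond}) cannot be lowered below $1/3$. Moreover $\kappa\to\infty$ as $M\to\infty$ with $\alpha$ fixed, so no smaller power of $\kappa$ works, whatever the factor.

\section{Conclusion}

We have reduced stable recovery by $\ell_q$-analysis minimization to one inequality for subadditive functions, proved by a short induction. The argument covers every $0<q\leq1$ and every analysis operator of full column rank, and it gives the optimal power of the condition number. It yields the theorem of \cite{ZQGZ} under a weaker hypothesis, with corrected values for the two constants that we have shown to be false as printed.

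\end{document}
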